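\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assum}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\VTE}{\mathrm{VTE}}
\newcommand{\CVTE}{\mathrm{CVTE}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{A Short Proof of Convergence for Kernel Estimators\\ of the Treatment Effect Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xu and Mazaheri proposed kernel estimators for the variance (VTE) and the conditional variance (CVTE) of the treatment effect. Their main theorem says that these estimators converge to the causal quantities as fast as the underlying kernel regressions do, and its proof imports two separate learning-rate theorems. In this paper, we give a self-contained proof that needs neither. A single rearrangement of the ridge normal equation, followed by one variance computation, controls all the outcome models and conditional mean embeddings. A Cauchy--Schwarz step then handles the VTE and the CVTE together. We also correct an exponent in the original appendix: we prove it under an overlap condition, and show that without one it is false and our exponent is sharp.
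\end{abstract}

\section{Introduction}

Two treatments with the same average effect can carry very different risks. To measure this, \citet{XM} study the \emph{variance of the treatment effect} (VTE) and its conditional version (CVTE). They express both through four regression functions, fit these by kernel ridge regression (KRR), and average the fits with uniform weights or with the weights of a conditional mean embedding. Their main result, stated as two theorems in their Section~5, is that these estimators converge to the causal quantities. The VTE estimator inherits the rate of KRR in the reproducing kernel Hilbert space (RKHS) norm, and the CVTE estimator inherits the slower of this rate and the embedding rate.

Most of the work behind this result lies outside their paper. The outcome models are handled by a theorem of \citet{FS}, which rests on Bernstein inequalities for random vectors and random operators. The embeddings are handled by a theorem of \citet{SSG}. Two different error expansions then carry these bounds over to the two estimators.

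In this paper, we replace both imported theorems by one lemma with a proof of about ten lines. A ridge estimator solves $(\hat T+\lambda)\hat F=\hat B$, while its target solves $TF=B$, and so
\begin{equation}\label{eq:identity}
(T+\lambda)(\hat F-F)=(\hat B-B)-(\hat T-T)\hat F-\lambda F .
\end{equation}
The operator $T+\lambda$ is deterministic, and $\hat B-B$ and $\hat T-T$ are centered sample means. We leave the unknown $\hat F$ on the right, because at the prescribed value of $\lambda$ its coefficient is small enough to be absorbed. As a result we need no intermediate population ridge estimator, no comparison of a random inverse with a deterministic one, and no tail bound beyond Chebyshev's. A second short lemma replaces both error expansions.

One point of the original statement needs care. The appendix of \citet{XM} quotes the $L^2$ exponent of \citet{FS} as though it were the RKHS-norm exponent. We prove the theorem with the actual RKHS-norm rate, and we obtain the faster printed rate under an overlap condition. A counterexample shows that the original assumptions alone allow no better exponent than ours.

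Section~\ref{sec:related} compares our argument with earlier ones. Sections~\ref{sec:setting} and~\ref{sec:identification} recall the causal quantities and their identification, and Section~\ref{sec:estimation} states the two lemmas and the convergence theorems. The whole proof is in Appendices~\ref{app:identification}--\ref{app:main}, and the counterexamples are in Appendix~\ref{app:examples}.

\section{Related Works}\label{sec:related}

\paragraph{Variance of the Treatment Effect}
The causal quantities, identification formulas and estimators considered here are those of \citet{XM}. So is the idea of writing the conditional mean of a product through an embedding of $\phi\otimes\phi$, which they use for the CVTE and we use for both estimators. Their identification argument is already short, and we only condense it.

\paragraph{Rates for Kernel Ridge Regression}
\citet{SZ} give a short analysis in the RKHS norm, but it does not exploit eigenvalue decay, so it reaches the rate needed here only for $p=1$. Sharp rates under eigenvalue decay are proved by \citet{CDV}, \citet{LGZ} and \citet{FS}. These proofs pass through the population ridge estimator and control $(\hat T+\lambda)^{-1}$ by a Neumann series or a second-order expansion, together with exponential inequalities. They also cover less regular targets, which the present theorem does not need. The first two are closest to our argument: our variance computation is the one used there, and our absorption step does the job of their expansions. Second-moment analysis in the norm defined by $T+\lambda$ is older still, and appears in the smoothing spline literature \citep{GQ}. We claim no new ridge regression rate. Our contribution is the short route from these ingredients to the theorem.

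\paragraph{Elementary Analyses}
\citet{MR} avoid matrix concentration by combining exchangeability, the Sherman--Morrison identity and operator convexity. Their bound concerns the prediction error, and, as they point out, its bias term does not improve beyond smoothness $\beta=1$. It therefore does not supply the RKHS-norm rate, which comes entirely from $\beta>1$.

\paragraph{Conditional Mean Embeddings}
The view of an embedding as a vector-valued ridge regression is due to \citet{Gru}. \citet{SSG} obtain its rate by extending the method of \citet{SZ}, and \citet{Li} give optimal rates. \citet{MMS} study regression between general Hilbert spaces. We adopt this view so that one lemma serves for all the regressions involved.

\paragraph{Overlap}
It is known that poor overlap between the treatment groups can slow down kernel estimators of causal functionals \citep{Mou}. Our lower bound is an elementary instance of this effect.

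\section{Problem Setting}\label{sec:setting}

In this section, we fix the notation and the target quantities. There are covariates $X$ and $V$ with values in standard Borel spaces, a treatment $A\in\{0,1\}$, and bounded potential outcomes $Y^{(0)},Y^{(1)}$. We observe $n$ independent copies $(x_i,v_i,a_i,y_i)$ of $(X,V,A,Y)$, where $Y=Y^{(A)}$.

\begin{definition}
With $D=Y^{(1)}-Y^{(0)}$, let
\[
\VTE=\Var[D],\qquad \CVTE(v)=\Var[D\mid V=v].
\]
\end{definition}

\paragraph{Notation}
We write $P_X$, $P_a$ and $Q_v$ for the law of $X$, its law given $A=a$, and its law given $V=v$. For a finite signed measure $Q$ we write $Qh=\int h\,dQ$. Hilbert spaces are real and separable. For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_\HS$ is the Hilbert--Schmidt norm. The operator $z\otimes u$ sends $u'$ to $\langle u,u'\rangle z$, so that $\|z\otimes u\|_\HS=\|z\|\|u\|$. As in \citet{XM}, rates are stated in probability.

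\section{Identification}\label{sec:identification}

The following conditions connect the two quantities to the observed data.

\begin{assum}\label{as:causal}
We have $(Y^{(0)},Y^{(1)})\perp\!\!\!\perp A\mid X$ and, almost surely, $0<P(A=1\mid X)<1$ and
\[
\E[Y^{(0)}Y^{(1)}\mid X]=\E[Y^{(0)}\mid X]\,\E[Y^{(1)}\mid X].
\]
In statements about the CVTE, also $(Y^{(0)},Y^{(1)})\perp\!\!\!\perp V\mid X$.
\end{assum}

The condition $0<P(A=1\mid X)<1$ is implicit in \citet{XM}. It is what makes the functions
\[
f_a(x)=\E[Y\mid A=a,X=x],\qquad g_a(x)=\E[Y^2\mid A=a,X=x]
\]
well defined $P_X$-almost everywhere. Put
\[
\tau=f_1-f_0,\qquad q=g_1+g_0-2f_1f_0,\qquad \theta(Q)=Qq-(Q\tau)^2 .
\]

\begin{thm}\label{thm:identification}
Under Assumption~\ref{as:causal}, $\VTE=\theta(P_X)$, and $\CVTE(v)=\theta(Q_v)$ for almost every $v$.
\end{thm}

The proof is in Appendix~\ref{app:identification}. A conditional variance is only determined almost everywhere, and from now on $\CVTE(v)$ denotes the version $\theta(Q_v)$.

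\section{Estimation}\label{sec:estimation}

In this section, we describe the estimators, state the two lemmas, and then give the convergence theorems.

\subsection{Preliminary}

\paragraph{Kernels and Outcome Models}
Let $k$ and $k_V$ be measurable kernels for $X$ and $V$, with RKHSs $\cH$ and $\cH_V$ and canonical features $\phi$ and $\psi$ of norm at most $\kappa$. The KRR fits are
\[
\hat f_a(x)=\mathbf k_a(x)^\top(K_a+n_a\lambda_{f_a}I)^{-1}\mathbf y_a,\qquad
\hat g_a(x)=\mathbf k_a(x)^\top(K_a+n_a\lambda_{g_a}I)^{-1}\mathbf y_a^2 .
\]
Here $K_a$, $\mathbf k_a(x)$, $\mathbf y_a$ and $\mathbf y_a^2$ have entries $k(x_i,x_j)$, $k(x_i,x)$, $y_i$ and $y_i^2$, indexed by the $n_a$ observations with treatment $a$. We define $\hat\tau$, $\hat q$ and $\hat\theta$ by substituting these fits into $\tau$, $q$ and $\theta$.

\begin{assum}\label{as:outcome}
Let $T_a=\E[\phi(X)\otimes\phi(X)\mid A=a]$. For some $\beta\in(1,2]$ and $p>0$, and for $a=0,1$, the $j$-th largest eigenvalue of $T_a$ is $O(j^{-1/p})$, the functions $f_a,g_a$ lie in the range of $T_a^{(\beta-1)/2}$, and $\lambda_{f_a},\lambda_{g_a}\asymp n^{-1/(\beta+p)}$.
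\end{assum}

These are the conditions of \citet[Appendix~B.3]{XM}, with $\beta=2$ also allowed. Their $\beta$-power space consists of the $P_a$-equivalence classes of functions in this range, and we use these representatives. As in \citet{FS}, the stated order of the regularization parameter is understood as exact.

\paragraph{Ridge Regression}
The first lemma replaces both imported theorems.

\begin{lem}\label{lem:ridge}
Let $(Z_i,U_i)_{i\le m}$ be independent copies of a pair $(Z,U)$ of bounded random vectors in two Hilbert spaces. Let $T=\E[Z\otimes Z]$ have eigenvalues $t_j=O(j^{-1/p})$, where $p>0$. Suppose that $\E[U\mid Z]=F^*Z$, where $F=T^{(\beta-1)/2}G$ for a bounded operator $G$ and some $\beta\in(1,2]$. Define
\[
\hat T=\frac1m\sum_i Z_i\otimes Z_i,\qquad \hat B=\frac1m\sum_i Z_i\otimes U_i,\qquad \hat F=(\hat T+\lambda)^{-1}\hat B .
\]
If $m\to\infty$ and $\lambda\asymp m^{-1/(\beta+p)}$, then
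\[
\|(T+\lambda)^{1/2}(\hat F-F)\|=O_P(\lambda^{\beta/2}),\quad\text{and hence}\quad \|\hat F-F\|=O_P(\lambda^{(\beta-1)/2}).
\]
\end{lem}

The proof is in Appendix~\ref{app:ridge}. The eigenvalue condition always holds with $p=1$, since $jt_j\le\tr T<\infty$.

\paragraph{Plug-in Error}
The second lemma is deterministic, so the weights and the fits may come from the same data. Let
\[
\Psi(x)=\bigl(\phi(x),\ \phi(x)\otimes\phi(x)\bigr)\in\cH\oplus(\cH\otimes\cH),
\]
where $\cH\otimes\cH$ carries the Hilbert--Schmidt inner product. Throughout, $h$ ranges over $f_0,f_1,g_0,g_1$.

\begin{lem}\label{lem:plugin}
For a probability measure $Q$ and a finitely supported signed measure $\hat Q$, put
\[
\varepsilon=\max_h Q|\hat h-h|,\qquad \eta=\|\hat Q\Psi-Q\Psi\| .
\]
If $\eta\le1$ and $\|h\|_\cH,\|\hat h\|_\cH\le b$ for all $h$, then $|\hat\theta(\hat Q)-\theta(Q)|\le L(\varepsilon+\eta)$, where $L$ depends only on $b$ and $\kappa$.
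\end{lem}

The proof is in Appendix~\ref{app:plugin}. Since $\varepsilon\le\kappa\max_h\|\hat h-h\|_\cH$, the plug-in estimator inherits the slower of the KRR rate and the embedding rate under \emph{any} conditions that make those converge. The explicit rates below are
\[
r_n=n^{-\frac{\beta-1}{2(\beta+p)}},\qquad s_n=n^{-\frac{\beta}{2(\beta+p)}},
\]
which are the rates of \citet[Theorem~1]{FS} in the RKHS norm and in the $L^2$ norm, respectively.

\subsection{VTE Estimator}

The estimator is $\widehat\VTE=\hat\theta(\mathbb P_n)$, where $\mathbb P_n=\frac1n\sum_i\delta_{x_i}$.

\begin{thm}\label{thm:vte}
Under Assumptions~\ref{as:causal} and~\ref{as:outcome},
\[
|\widehat\VTE-\VTE|=O_P(r_n).
\]
If also $\E[1/P(A=a\mid X)]<\infty$ for $a=0,1$, then the error is $O_P(s_n)$.
\end{thm}

The proof is in Appendix~\ref{app:main}. It uses Lemma~\ref{lem:ridge} with scalar responses.

\subsection{CVTE Estimator}

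The estimator is $\widehat\CVTE(v)=\hat\theta(\hat Q_v)$, where
\[
\hat Q_v=\sum_i w_i(v)\delta_{x_i},\qquad \mathbf w(v)=(K_V+n\lambda_VI)^{-1}\mathbf k_V(v),
\]
and $K_V$ and $\mathbf k_V(v)$ have entries $k_V(v_i,v_j)$ and $k_V(v_i,v)$.

\begin{assum}\label{as:embedding}
Let $T_V=\E[\psi(V)\otimes\psi(V)]$. For some $c\in(1,2]$ and some bounded operator $G_V$, we have $Q_v\Psi=(T_V^{(c-1)/2}G_V)^*\psi(v)$ for all $v$, and $\lambda_V\asymp n^{-1/(c+1)}$.
\end{assum}

The two components of $Q_v\Psi$ are the embeddings $\mu_{X|V}(v)$ and $C_{XX|V}(v)$ of \citet{XM}, whose theorem assumes regularity conditions under which both are estimated consistently. Their Appendix~B.4 writes out the condition for the first, with $G_V$ Hilbert--Schmidt, and treats the second by analogy. Assumption~\ref{as:embedding} writes it out for both and asks only for boundedness. The condition on the second component cannot simply be omitted (Appendix~\ref{app:examples}).

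\begin{thm}\label{thm:cvte}
Let $u_n=n^{-\frac{c-1}{2(c+1)}}$. Under Assumptions~\ref{as:causal}--\ref{as:embedding},
\[
\sup_v|\widehat\CVTE(v)-\CVTE(v)|=O_P(r_n+u_n).
\]
At any $v$ for which $Q_v$ has a density $dQ_v/dP_a\in L^2(P_a)$ for $a=0,1$, the error is $O_P(s_n+u_n)$.
\end{thm}

The proof is also in Appendix~\ref{app:main}. It needs just one more application of Lemma~\ref{lem:ridge}.

Appendix~B.3 of \citet{XM} prints $s_n$ in place of $r_n$, with no overlap condition. The next result shows that this cannot be proved, and that the exponent of $r_n$ is exactly right.

\begin{prop}\label{prop:sharp}
For every $\beta\in(1,2]$ and $p>0$, there is a model with characteristic kernels, satisfying Assumptions~\ref{as:causal}--\ref{as:embedding} with $c=2$, in which both estimators have error at least $Cr_n(\log n)^{-2-1/p}$ with probability tending to one, for a constant $C>0$.
\end{prop}

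For example, $\beta=3/2$ and $p=1$ give $r_n=n^{-1/10}$, whereas $s_n=n^{-3/10}$ and $u_n=n^{-1/6}$. The construction is in Appendix~\ref{app:examples} and plays no part in the convergence proof.

\begin{remark}
The original VTE proof also uses the bound $\|\hat f_a\|_\cH\le\|f_a\|_\cH$. This holds for the population ridge estimator, but it fails for the empirical one when, say, $f_a=0$ and the outcomes are noisy. We only need the fits to stay bounded, which follows from their convergence.
\end{remark}

\section{Conclusion}

We have proved the convergence of the VTE and CVTE estimators from one identity, one variance bound and the Cauchy--Schwarz inequality. The argument does not require characteristic kernels, and the CVTE bound is uniform in $v$. It also locates the role of overlap, which decides whether the RKHS-norm rate or the faster $L^2$ rate is guaranteed.

Like the original theorem, ours treats regularization parameters of a prescribed order. It would be useful to find an equally short analysis of the leave-one-out tuning used in the experiments of \citet{XM}.

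\appendix

\section{Theoretical Results}

This appendix proves all the statements above. It uses no result from the cited papers.

\subsection{Proof of Theorem~\ref{thm:identification}}\label{app:identification}

By Assumption~\ref{as:causal}, the first two moments of $Y^{(a)}$ given $X$ are $f_a(X)$ and $g_a(X)$, and the mixed moment is $f_1(X)f_0(X)$. Thus $\E[D\mid X]=\tau(X)$ and $\E[D^2\mid X]=q(X)$, and taking expectations gives the VTE. For the CVTE, the same two identities hold given $(X,V)$, and we take expectations given $V$. \qed

\subsection{Proof of Lemma~\ref{lem:ridge}}\label{app:ridge}

We have $B:=\E[Z\otimes U]=\E[Z\otimes F^*Z]=TF$, so \eqref{eq:identity} holds. Put
\[
S=(T+\lambda)^{1/2},\qquad e=\|S(\hat F-F)\|,\qquad \Delta=\|S^{-1}(\hat B-B)\|_\HS+\|S^{-1}(\hat T-T)\|_\HS .
\]
Multiply \eqref{eq:identity} by $S^{-1}$ and take norms. Since $\|\hat F-F\|\le\lambda^{-1/2}e$, and since $\lambda(t+\lambda)^{-1/2}t^{(\beta-1)/2}\le\lambda(t+\lambda)^{\beta/2-1}\le\lambda^{\beta/2}$ for $t\ge0$, we get
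\begin{equation}\label{eq:absorb}
e\le\Delta\bigl(1+\|F\|+\lambda^{-1/2}e\bigr)+\lambda^{\beta/2}\|G\| .
\end{equation}
Each term of $\Delta$ is the norm of a centered mean of $m$ independent copies of $S^{-1}Z\otimes W$, where $W=U$ or $W=Z$. If $\|W\|\le M$, its second moment is at most
\[
\frac{M^2}{m}\,\E\|S^{-1}Z\|^2=\frac{M^2}{m}\sum_j\frac{t_j}{t_j+\lambda}=O\Bigl(\frac{\lambda^{-p}}{m}\Bigr)=O(\lambda^\beta).
\]
(For $p<1$, bound the first $\lceil\lambda^{-p}\rceil$ summands by $1$ and the others by $t_j/\lambda$. For $p\ge1$, bound the sum by $\tr T/\lambda$.) So $\Delta=O_P(\lambda^{\beta/2})$ by Chebyshev's inequality. As $\beta>1$, the event $\lambda^{-1/2}\Delta\le\frac12$ has probability tending to one. On it, \eqref{eq:absorb} gives $e\le2\Delta(1+\|F\|)+2\lambda^{\beta/2}\|G\|=O_P(\lambda^{\beta/2})$. \qed

\subsection{Proof of Lemma~\ref{lem:plugin}}\label{app:plugin}

The functions $\hat\tau$ and $\hat q$ are the inner products of $\Psi$ with $(\hat f_1-\hat f_0,\,0)$ and $(\hat g_1+\hat g_0,\,-2\hat f_1\otimes\hat f_0)$. First replace $\hat Q$ by $Q$ using Cauchy--Schwarz, and then replace each $\hat h$ by $h$ using $|h|,|\hat h|\le b\kappa$. This gives
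\[
|\hat Q\hat\tau-Q\tau|\le2b\eta+2\varepsilon,\qquad |\hat Q\hat q-Qq|\le(2b+2b^2)\eta+(2+4b\kappa)\varepsilon .
\]
Since $|\hat Q\hat\tau+Q\tau|\le2b+4b\kappa$, factoring $(\hat Q\hat\tau)^2-(Q\tau)^2$ finishes the proof. \qed

\subsection{Proofs in VTE and CVTE Estimation}\label{app:main}

The estimator of Lemma~\ref{lem:ridge} has the usual kernel form
\begin{equation}\label{eq:dual}
\hat F^*z=\sum_iw_iU_i,\qquad \mathbf w=(K+m\lambda I)^{-1}(\langle Z_i,z\rangle)_i,\qquad K=(\langle Z_i,Z_j\rangle)_{ij}.
\end{equation}
Indeed, with $\zeta=(\hat T+\lambda)^{-1}z$, the first equality holds for $w_i=\langle Z_i,\zeta\rangle/m$. Pairing $z=\sum_jw_jZ_j+\lambda\zeta$ with each $Z_i$ gives the second.

\paragraph{Outcome Models}
Condition on the sequence of treatments. The observations in group $a$ are then independent draws from the law given $A=a$, and $n_a/n\to P(A=a)>0$ for almost every such sequence. Apply Lemma~\ref{lem:ridge} in this group with $Z=\phi(X)$ and $U=Y$ or $U=Y^2$. Then $F$ is $f_a$ or $g_a$, and by \eqref{eq:dual} $\hat F$ is its KRR fit. Since $\|T_a^{1/2}f\|_\cH=\|f\|_{L^2(P_a)}$ for $f\in\cH$, we obtain
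\begin{equation}\label{eq:krr}
\|\hat h-h\|_\cH=O_P(r_n),\qquad \|\hat h-h\|_{L^2(P_a)}=O_P(s_n),\qquad h\in\{f_a,g_a\}.
\end{equation}
These bounds hold unconditionally by dominated convergence. In Lemma~\ref{lem:plugin} we may therefore take $b=1+\max_h\|h\|_\cH$, with probability tending to one. The first bound in \eqref{eq:krr} gives $\varepsilon=O_P(r_n)$ uniformly in $Q$. The second gives $\varepsilon=O_P(s_n)$, by Cauchy--Schwarz, whenever $dQ/dP_a\in L^2(P_a)$ for both $a$. By Theorem~\ref{thm:identification} and Lemma~\ref{lem:plugin}, it remains to bound $\eta$.

\begin{proof}[Proof of Theorem~\ref{thm:vte}]
Take $Q=P_X$ and $\hat Q=\mathbb P_n$. Then $\E\eta^2\le(\kappa^2+\kappa^4)/n$, so $\eta=O_P(n^{-1/2})$, and $n^{-1/2}\le s_n\le r_n$. For the second claim, Bayes' rule gives $\|dP_X/dP_a\|^2_{L^2(P_a)}=P(A=a)\,\E[1/P(A=a\mid X)]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cvte}]
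Take $Q=Q_v$ and $\hat Q=\hat Q_v$. Apply Lemma~\ref{lem:ridge} with $Z=\psi(V)$, $U=\Psi(X)$, and $(c,1)$ in place of $(\beta,p)$. By \eqref{eq:dual} and Assumption~\ref{as:embedding},
\[
\eta=\|(\hat F-F)^*\psi(v)\|\le\kappa\|\hat F-F\|=O_P(u_n),
\]
and this bound does not depend on $v$.
\end{proof}

\subsection{Counterexamples}\label{app:examples}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Let $X$ take values in $\{1,2,\dots\}$ with $k(i,j)=\mathbf 1\{i=j\}$, so that $\cH=\ell^2$. Let $V$ be constant with $k_V=1$. Take $P(A=1)=\frac12$ and
\[
P_1(j)=2^{-j},\qquad P_0(j)\propto j^{-1-1/p},\qquad g(j)=2^{-j(\beta-1)/2}/j .
\]
Set $Y^{(0)}=0$ and $Y^{(1)}=\pm\sqrt{g(X)}$, with a fair sign independent of $(X,A)$. Then $f_0=f_1=g_0=0$ and $g_1=g$, and both causal quantities equal $P_Xg$. The operator $T_a$ is diagonal with entries $P_a(j)$, the sequence $(1/j)_j$ lies in $\ell^2$, and $T_V$ is the identity. So all three assumptions hold.

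Write $\lambda=\lambda_{g_1}$, and let $\hat t_j$ be the fraction of treated observations with $x_i=j$. Then
\[
0\le\hat g_1(j)=\frac{\hat t_j}{\hat t_j+\lambda}\,g(j)\le g(j),\qquad \hat f_0=\hat g_0=0,\qquad \hat Q_v=\frac{\mathbb P_n}{1+\lambda_V}.
\]
Both estimators are thus at most $\mathbb P_n\hat g_1$. For any $j$, each falls short of its target by at least
\[
(P_X-\mathbb P_n)g+\mathbb P_n(j)\,\frac{\lambda}{\hat t_j+\lambda}\,g(j).
\]
The first term is $O_P(n^{-1/2})$. Choose $j$ with $\lambda/2<2^{-j}\le\lambda$, so that $j\asymp\log n$ and $g(j)\asymp r_n/\log n$. Both $n2^{-j}$ and $nP_X(j)$ tend to infinity. By Chebyshev's inequality, $\hat t_j\le2\lambda$ and $\mathbb P_n(j)\ge P_X(j)/2$ with probability tending to one. On this event the second term is at least a constant multiple of $r_n(\log n)^{-2-1/p}$, which dominates $n^{-1/2}$.
\end{proof}

\paragraph{The Second Embedding Needs a Condition}
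Let $X=V$ be uniform on $\{1,2\}$, and use the kernel $k(x,x')=xx'$ for both variables. It is characteristic on this set. Given $X$, let $A$ be a fair coin and let $Y^{(0)},Y^{(1)}$ be Bernoulli with mean $X/2$, all independent. Then $f_a(x)=g_a(x)=x/2$, $\tau=0$ and $q(x)=x-x^2/2$. The RKHSs are one-dimensional, so Assumptions~\ref{as:causal} and~\ref{as:outcome} hold, as does Assumption~\ref{as:embedding} for the first component of $\Psi$. However, $w_i(v)=vv_i/(\sum_jv_j^2+n\lambda_V)$, and so in probability
\[
\widehat\CVTE(2)\to\frac{2\,\E[Vq(V)]}{\E[V^2]}=\frac15,\qquad\text{whereas}\qquad\CVTE(2)=0 .
\]

\end{document}
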